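# Lower Bounds for Computing the Gap Vector of a System of Variational Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a system of two variational inclusions with inverse-strongly accretive and $m$-accretive operators in a 2-uniformly smooth Banach space $X$. The parameters obey the usual restriction, and a solution is assumed to lie within a known distance of the starting point. If $X$ is uniformly convex with modulus $\delta_X$, all solutions $(u^*,v^*)$ share the gap vector $u^*-v^*$, and an explicit algorithm finds it to accuracy $\varepsilon$ with $O(1/\delta_X(\varepsilon))$ evaluations. We prove that on every space of the form $X=\ell_2\oplus_2E$ at least a constant times $1/\delta_X(2\varepsilon)$ evaluations are necessary for small $\varepsilon$, even for randomized algorithms using all resolvents. In infinite-dimensional Hilbert spaces the order is $\varepsilon^{-2}$, and we find the exact leading constant. In infinite-dimensional $L_p$, $2\le p<\infty$, the order is $\varepsilon^{-p}$ when the resolvent parameters are those of the system.

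**Keywords:** system of variational inclusions; accretive mapping; gap vector; modulus of convexity; oracle complexity

**MSC:** 47H06; 47J25; 46B20; 68Q17

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $X$. Given mappings $A_1,A_2:C\to X$ and $M_1,M_2:C\to2^X$ and constants $\varsigma_1,\varsigma_2>0$, the general system of variational inclusions (GSVI) asks for $(u^*,v^*)\in C\times C$ such that

$$\begin{cases}0\in\varsigma_1(A_1v^*+M_1u^*)+u^*-v^*,\\ 0\in\varsigma_2(A_2u^*+M_2v^*)+v^*-u^*.\end{cases}\tag{1}$$

We call $g=u^*-v^*$ a *gap vector* of (1).

Special cases: In a Hilbert space, if $A_1=A_2=0$ and $M_i$ is the normal cone of a closed convex set $C_i$, then $g$ is the shortest vector in $C_1-C_2$. For general maximal monotone $M_i$ one obtains the gap vector of two resolvents, studied in [1,2]. If the two pairs of operators coincide and $u^*=v^*$, then (1) becomes

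$$0\in Au^*+Mu^*.\tag{2}$$

Ceng et al. [3] and Qin et al. [4] gave iterative methods for systems of type (1). Ceng, Postolache and Yao [5] added a fixed point constraint and proved that an implicit scheme $(x_n,y_n)$ converges strongly in every uniformly convex and 2-uniformly smooth space. A central step of their proof ([5], Equation (15)) uses uniform convexity to show that $x_n-y_n\to g$. They give no rate, and they close by asking for an explicit algorithm.

Fixed points of nonexpansive mappings cannot in general be approximated in norm at a uniform rate [6]. Rates are therefore usually stated for the residual, which anchored iterations reduce to $O(1/N)$ in $N$ steps [7,8]. This order is optimal in Hilbert spaces [9,10], and residual lower bounds in finite-dimensional $\ell_p$ spaces appear in [11]. The gap vector of two convex sets in a Hilbert space can also be found at the rate $O(1/N)$, by applying the accelerated method of [12] to the squared distance. For the dual solution $Au^*$ of (2), the estimates of Davis and Yin [13] give only $O(N^{-1/2})$. To our knowledge, no lower bound excluding acceleration was known for $Au^*$ or for $g$.

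In this paper we determine how far the assertion $x_n-y_n\to g$ can be improved. Let $X$ be 2-uniformly smooth with constant $c$, let $M_i$ be $m$-accretive, and let $A_i$ be $\zeta_i$-inverse-strongly accretive with $t_i:=\varsigma_i/\zeta_i<1/c^2$. Let $N_X(\varepsilon)$ be the number of evaluations of the $A_i$ and of arbitrary resolvents of the $M_i$ needed to find $g$ within $\varepsilon$, given that $\|u^*\|\le1$. We prove the following.

(i) If $X=\ell_2\oplus_2E$, where $E$ is any 2-uniformly smooth space, then for small $\varepsilon$

$$\frac{t_1}{2048\,\delta_X(2\varepsilon)}\le N_X(\varepsilon)\le\frac{64}{(1-c^2t_2)\,\delta_X(\varepsilon)}.$$

The factor 2 can be replaced by any number greater than 1 at the cost of the constant. In particular, $N_X(\varepsilon)$ is finite for all $\varepsilon$ exactly when $E$ is uniformly convex.

(ii) In an infinite-dimensional Hilbert space $H$,

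$$\lim_{\varepsilon\to0}\varepsilon^2N_H(\varepsilon)=\frac{t_1+t_2}{4-t_1-t_2}.$$

We also find the corresponding constant for the dual solution of (2).

(iii) In infinite-dimensional $L_p$, $2\le p<\infty$, the optimal order is $\varepsilon^{-p}$ for algorithms that use the resolvent parameters $\varsigma_1,\varsigma_2$ only, as the scheme of [5] does.

The upper bound in (i) combines known tools. The new results are the lower bounds and the algorithm attaining the constant in (ii).

## 2. Preliminaries

Throughout, $X$ is a real 2-uniformly smooth Banach space of dimension at least two, $j$ is its normalized duality mapping, and $c$ is a constant such that

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2c^2\|y\|^2,\quad\forall x,y\in X.$$

Necessarily $2c^2\ge1$. We take $2c^2=1$ in Hilbert spaces and $2c^2=p-1$ in $L_p$, $p\ge2$.

The operators $M_i$ are $m$-accretive with domains contained in $C$, and $J_r^{M_i}=(I+rM_i)^{-1}$. The operators $A_i$ are $\zeta_i$-inverse-strongly accretive, that is,

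$$\langle A_ix-A_iy,j(x-y)\rangle\ge\zeta_i\|A_ix-A_iy\|^2,\quad\forall x,y\in C.$$

We always assume $0<t_i=\varsigma_i/\zeta_i<1/c^2$, and we put

$$\theta_i=t_i/2\in(0,1),\qquad Q_i=J^{M_i}_{\varsigma_i}(I-\varsigma_iA_i),\qquad Q=Q_1Q_2.$$

Thus (1) is equivalent to $u^*=Q_1v^*$, $v^*=Q_2u^*$. The modulus of convexity is

$$\delta_X(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\},\quad0\le\varepsilon\le2.$$

**Proposition 1** ([14], Section 1.e)**.** *The function $\delta_X(\varepsilon)/\varepsilon$ is nondecreasing, and $\delta_X(\varepsilon)\le\varepsilon^2/4$. The space $\ell_2\oplus_2E$ is uniformly convex if and only if $E$ is.*

**Proposition 2** (see [15] and [5], Section 2)**.**

(i) *Let $r>0$. A mapping $J:X\to X$ equals $J_r^M$ for some $m$-accretive $M$ if and only if it is firmly nonexpansive, that is, $\|Jx-Jy\|^2\le\langle x-y,j(Jx-Jy)\rangle$ for all $x,y$.*

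(ii) *$I-rA_i$ is nonexpansive for $0\le r\le\zeta_i/c^2$. Hence $Q_1,Q_2$ and $Q$ are nonexpansive.*

(iii) *Let $X$ be strictly convex and let $T:C\to C$ be a $\lambda$-strict pseudocontraction, meaning that $I-T$ is $\lambda$-inverse-strongly accretive. Let $S=(1-\alpha)I+\alpha T$ with $0<\alpha<\min\{1,\lambda/c^2\}$, and let $\mu\in(0,1)$. Then $S$ and $W=\mu S+(1-\mu)Q$ are nonexpansive. If $\Omega:=F(T)\cap F(Q)\neq\emptyset$, then $F(W)=\Omega$.*

**Proposition 3** ([16])**.** *Let $W:C\to C$ be nonexpansive with $F(W)\ne\emptyset$ and let $f:C\to C$ be a contraction. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Wx_n$ converges strongly to the point $x^*\in F(W)$ satisfying $\langle(I-f)x^*,j(u-x^*)\rangle\ge0$ for all $u\in F(W)$.*

We now specify the model. Fix $X$, $\varsigma_i$ and $\zeta_i$. An *instance* consists of a set $C\ni0$ and operators $A_i,M_i$ as above, such that (1) has a solution with $\|u^*\|\le1$. Translation and scaling reduce any bound $\|u^*-x_0\|\le R$ to this case.

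An *algorithm* knows $X,C,\varsigma_i,\zeta_i$. A *query* returns $A_ix$ or $J_r^{M_i}x$, for an index $i$, a point $x$ and a number $r>0$ chosen by the algorithm. Each query, and the final output, is an arbitrary measurable function of a random seed and the earlier answers.

Let $N_X(\varepsilon)$ be the least $N$, possibly infinite, such that some algorithm with $N$ queries outputs, on every instance, a point within $\varepsilon$ of a gap vector with probability at least $2/3$. Define $N_X^0(\varepsilon)$ in the same way, but allow only $r=\varsigma_i$. Clearly $N_X\le N_X^0$. All our upper bounds use deterministic algorithms.

The first lemma is a quantitative form of the strong nonexpansiveness of Bruck and Reich [15]; compare also [17].

**Lemma 1.** *Let $(u^*,v^*)$ solve (1), let $g=u^*-v^*$, and let $x\in C$ and $R>0$ satisfy $\|x-u^*\|\le R$. Then*

$$(1-c^2t_2)\,R\,\delta_X\big(\|x-Q_2x-g\|/R\big)\le\|x-u^*\|-\|Qx-u^*\|.\tag{3}$$

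*In particular, the gap vector is unique if $X$ is uniformly convex.*

**Proof.** Put $a=x-u^*$, $b=Q_2x-v^*$ and $\gamma=c^2t_2$. Then $\|Qx-u^*\|\le\|b\|\le\|a\|$, and we may assume $a\ne0$. Since $I-\varsigma_2A_2=(1-\gamma)I+\gamma(I-\zeta_2c^{-2}A_2)$, Proposition 2 gives

$$\|b\|^2\le(1-\gamma)\langle a,j(b)\rangle+\gamma\|a\|\|b\|.$$

Also $\langle a,j(b)\rangle\le(\|a+b\|-\|b\|)\|b\|$. Hence

$$(2-\gamma)\|b\|\le(1-\gamma)\|a+b\|+\gamma\|a\|,$$

which holds for $b=0$ as well. By Proposition 1,

$$\|a+b\|\le2\|a\|-2\|a\|\,\delta_X(\|a-b\|/\|a\|)\le2\|a\|-2R\,\delta_X(\|a-b\|/R).$$

Therefore $(2-\gamma)(\|a\|-\|b\|)\ge2(1-\gamma)R\,\delta_X(\|a-b\|/R)$, which implies (3). For uniqueness, take $x\in F(Q)$. □

Our hard instances contain a shift that delays one bit of information. Chains revealing one coordinate per query are classical [18,10], and making them insensitive to small coordinates is a known device against randomized algorithms [19].

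Write $h(m)$ for the coordinates of $h\in\ell_p$ and $\mathbf 1_m$ for the unit vectors. Fix $n\ge1$ and $a,\tau>0$. For indices $\pi=(\pi_1<\dots<\pi_n)$ and $1\le k\le n$, define

$$U_kh=(a+n\tau)\mathbf 1_{\pi_1}+\sum_{l=1}^{k-1}(h(\pi_l)-\tau)_+\mathbf 1_{\pi_{l+1}},\qquad U=U_n,\qquad\phi(h)=(h(\pi_n)-\tau)_+ .$$

Then

$$\|Uh-Uh'\|^p+|\phi(h)-\phi(h')|^p\le\|h-h'\|^p.\tag{4}$$

The unique fixed point of $U$ is $h^*=\sum_{k=1}^n(a+(n+1-k)\tau)\mathbf 1_{\pi_k}$, and

$$\phi(h^*)=a,\qquad\|h^*\|^p\le n(a+n\tau)^p.\tag{5}$$

**Lemma 2.** *Let $X=\ell_p\oplus_pE$ with $2\le p<\infty$, and let $g\in X$ satisfy $\|g\|>\varepsilon$. Consider instances with $C=X$ indexed by all $\pi$ and by $\sigma=\pm1$. Suppose that the answer to each permitted query at $(h,y)$ is a continuous function, independent of $\pi$ and $\sigma$, of the query and of the pair $(Uh,\sigma\phi(h))$. Then for every algorithm with $n$ queries there are $\pi,\sigma$ for which the output is farther than $\varepsilon$ from $\sigma g$ with probability at least $3/8$.*

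**Proof.** We choose $\pi$ while simulating the algorithm. If the $k$th query is made at $(h_k,y_k)$, we answer it using $(U_kh_k,0)$ in place of $(Uh_k,\sigma\phi(h_k))$.

The random vectors $h_1,\dots,h_k$ then depend only on the seed and on $\pi_1,\dots,\pi_{k-1}$. For each seed their coordinates tend to zero. By dominated convergence, there is a nonrandom index $\pi_k$, larger than the earlier ones, with

$$\mathbb P\Big(\max_{l\le k}h_l(\pi_k)>\tau\Big)\le\frac1{4n}.$$

Thus, with probability at least $3/4$, we have $h_l(\pi_k)\le\tau$ whenever $l\le k\le n$.

On this event $Uh_l=U_lh_l$ and $\phi(h_l)=0$ for every $l$. By induction on $l$, the simulation then coincides with the true runs on both $(\pi,1)$ and $(\pi,-1)$. The common output cannot be within $\varepsilon$ of both $g$ and $-g$. So the two failure probabilities add up to at least $3/4$. □

The next lemma feeds the delayed bit into a system on two lines of $E$. For unit vectors $e_1,e_2\in E$, put $P_iy=\langle y,j(e_i)\rangle e_i$.

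**Lemma 3.** *Let $X=\ell_2\oplus_2E$, and let $L_1,L_2:\mathbb R\times E\to E$ be bounded linear mappings with*

$$\|L_i(s,y)\|^2\le2\langle L_i(s,y),j(y)\rangle+s^2,\quad\forall s\in\mathbb R,\ y\in E.\tag{6}$$

*Suppose that, for some $a>0$, the system*

$$u=P_1\big(v-\theta_1L_1(a,v)\big),\qquad v=P_2\big(u-\theta_2L_2(a,u)\big)\tag{7}$$

*has exactly one solution, and that $\|u-v\|>\varepsilon$ and $\|u\|^2+a^2<1$. Then $N_X(\varepsilon)\ge(1-\|u\|^2)/a^2$.*

**Proof.** Let $n\ge1$ be the largest integer strictly below $(1-\|u\|^2)/a^2$. Choose $\tau>0$ with $n(a+n\tau)^2+\|u\|^2\le1$. Take $C=X$, and note that $j(h,y)=(h,j(y))$.

Let $M_i$ have domain $\ell_2\times\mathbb Re_i$ and constant value $\{0\}\times\ker j(e_i)$. It is $m$-accretive, and $J_r^{M_i}(h,y)=(h,P_iy)$ for every $r>0$. Define

$$A_i=\frac1{2\zeta_i}G_i,\qquad G_i(h,y)=\big(h-Uh,\ L_i(\sigma\phi(h),y)\big).$$

Write $\Delta$ for the difference of values at two points. By (6) and (4),

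$$2\langle\Delta G_i,j(\Delta h,\Delta y)\rangle-\|\Delta G_i\|^2\ge\|\Delta h\|^2-\|\Delta U\|^2-|\Delta\phi|^2\ge0.$$

So $A_i$ is $\zeta_i$-inverse-strongly accretive, and $\varsigma_iA_i=\theta_iG_i$.

The $\ell_2$-components $h,h'$ of a solution of (1) satisfy

$$h=(1-\theta_1)h'+\theta_1Uh',\qquad h'=(1-\theta_2)h+\theta_2Uh.$$

At any coordinate where $Uh$ and $Uh'$ agree with $h^*$, these equations force $h$ and $h'$ to agree with $h^*$, because $0<\theta_i<1$. This applies first to all coordinates outside $\{\pi_2,\dots,\pi_n\}$, and then successively to $\pi_2,\dots,\pi_n$. Hence $h=h'=h^*$.

By (5), the $E$-components satisfy (7) with $\sigma a$ in place of $a$. By linearity, (1) has the unique solution

$$u^*=(h^*,\sigma u),\qquad v^*=(h^*,\sigma v),$$

and $\|u^*\|\le1$. Lemma 2 with $g=(0,u-v)$ gives $N_X(\varepsilon)\ge n+1$. □

In $\ell_p$ we shall place the shift inside a resolvent, using the following fact.

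**Lemma 4.** *Let $2\le p<\infty$ and $\vartheta_p=\frac14\,18^{1-p/2}$. If $G:\ell_p\to\ell_p$ is nonexpansive, then $(1-\vartheta_p)I+\vartheta_pG$ is firmly nonexpansive.*

**Proof.** Write $\vartheta=\vartheta_p$. For real $\xi\ne\xi'$ let $F(s)=|\xi+s(\xi'-\xi)|^p$. Then $F''(s)=B|s-s_0|^{p-2}$ for some $B>0$ and $s_0\in\mathbb R$, and

$$F(1)-F(0)-F'(\vartheta)=\int_\vartheta^1(1-s)F''(s)\,ds-\int_0^\vartheta sF''(s)\,ds.$$

Put $D=\max_{[0,1]}|s-s_0|$. If the set $\{s\in[0,1]:|s-s_0|<D/18\}$ is nonempty, then $D<18/17$. Its length is therefore always less than $1/8$.

Integrating over the rest of $[1/2,3/4]$ shows that the first integral is at least $B(D/18)^{p-2}/32$. The second is at most $BD^{p-2}\vartheta^2/2$, which is the same number. Hence $F'(\vartheta)\le F(1)-F(0)$, and this is trivial for $\xi=\xi'$.

Now put $a=x-y$, $b=Gx-Gy$ and $w=a+\vartheta(b-a)$. We may assume $w\neq0$. Summing over coordinates gives

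$$p\|w\|^{p-2}\langle b-a,j(w)\rangle\le\|b\|^p-\|a\|^p\le0.$$

Consequently $\langle a,j(w)\rangle-\|w\|^2=\vartheta\langle a-b,j(w)\rangle\ge0$. □

The last lemma supplies the optimal algorithm in a Hilbert space $H$. It propagates an ellipsoid containing the unknowns, as in set-membership estimation [20]. Linear and quadratic forms in real variables $z=(u,w)\in\mathbb R\times\mathbb R^d$ are applied to $H\times H^d$ by reading products as inner products. This preserves positive definiteness.

**Lemma 5.** *Let $p_l,q_l$ $(1\le l\le L)$ be linear forms in which $u$ has coefficient 1. Assume that $D=\sum_l(q_l^2-p_l^2)$ depends only on $w$ and is positive definite in $w$. Let $G_l:H\to H$ be nonexpansive, and let $z^*=(u^*,w^*)$ satisfy*

$$G_l(p_l(z^*))=q_l(z^*)\quad(1\le l\le L),\qquad\|u^*\|\le1,\qquad\|w^*-w^0\|\le\rho,$$

*where $w^0$ and $\rho$ are known. For each $\eta>0$ there is $m_1$, depending only on $\eta$, $\rho$ and the forms, with the following property. For every $m\ge1$, a total of $(m+m_1)L$ evaluations of the $G_l$ produces $\hat w$ with $mD(w^*-\hat w)\le1+2\eta$.*

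**Proof.** Suppose that we know $\hat z$ with $P(z^*-\hat z)\le b$, where $P$ is a quadratic form. Let $\lambda>0$ be such that $P-\lambda p_l^2$ is positive definite. One evaluation determines the function

$$\Phi(z)=(P-\lambda p_l^2)(z-\hat z)+\lambda\|q_l(z)-G_l(p_l(\hat z))\|^2\ge0.$$

Nonexpansiveness gives $\Phi(z^*)\le b$. The quadratic part of $\Phi$ is the positive definite form $P'=P+\lambda(q_l^2-p_l^2)$. The minimizer $\hat z'$ of $\Phi$ is found from a linear system of order $d+1$, and

$$P'(z^*-\hat z')=\Phi(z^*)-\Phi(\hat z')\le b.$$

A *sweep* performs this step for $l=1,\dots,L$. It replaces $P$ by $P+\lambda D$ and keeps $b$. It is permitted if all the forms $P+\lambda F_l$ are positive definite, where

$$F_l=\sum_{k<l}(q_k^2-p_k^2)-p_l^2.$$

Since $D\ge0$, once one sweep is permitted, so are all later sweeps with the same $\lambda$.

The coefficient of $u^2$ in every $F_l$ is $-1$. We can therefore fix $m_0>0$ so large that all the forms $(1+\eta)u^2+m_0D+F_l$ are positive definite.

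First start from $P=u^2+D$ and $\hat z=(0,w^0)$, with a sufficiently small fixed $\lambda$. The initial bound $b$ depends only on $\rho$ and $D$. After $m_1$ sweeps we have $w^1$ with $(1+\lambda m_1)D(w^*-w^1)\le b$. Choose $m_1$ so that this guarantees $m_0D(w^*-w^1)\le\eta$.

Then restart from $P=(1+\eta)u^2+m_0D$ and $\hat z=(0,w^1)$, with $\lambda=1$ and $b=1+2\eta$. Another $m$ sweeps give the assertion. □

## 3. Main Results

We begin with the upper bound, for the constrained problem of [5]. The convergence statement is an application of Xu's theorem, and the residual estimate follows Sabach and Shtern [7].

**Theorem 1.** *Let $X$ be uniformly convex and 2-uniformly smooth. Let $T,S,\mu$ and $\Omega\ne\emptyset$ be as in Proposition 2(iii), and let $f:C\to C$ be a $k$-contraction. Put $\alpha_n=2/(2+(1-k)n)$. Given $x_0\in C$, define*

$$\begin{cases}y_n=Q_2x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)[\mu Sx_n+(1-\mu)Q_1y_n],\quad n\ge0.\end{cases}$$

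*Then:*

(a) *$(x_n,y_n)$ converges strongly to a solution $(x^*,y^*)$ of (1) such that $x^*\in\Omega$ and $\langle(I-f)x^*,j(u-x^*)\rangle\ge0$ for all $u\in\Omega$.*

(b) *If $u\in\Omega$ and $R>0$ satisfy $\|x_0-u\|\le R$ and $\|f(u)-u\|\le(1-k)R$, then*

$$\delta_X\Big(\frac{\|x_n-y_n-g\|}R\Big)\le\frac{4\alpha_n}{(1-\mu)(1-c^2t_2)}.$$

(c) *For $0<\varepsilon\le2$, we have $N_X(\varepsilon)\le N^0_X(\varepsilon)\le\dfrac{64}{(1-c^2t_2)\,\delta_X(\varepsilon)}$.*

**Proof.** Part (a) follows from Propositions 2 and 3 and the continuity of $Q_2$.

For (b), the mappings $f$ and $W$ preserve $\{x\in C:\|x-u\|\le R\}$. Hence $d_n=\|x_{n+1}-x_n\|$ satisfies $d_0\le2R=2R\alpha_0$ and

$$d_n\le(1-(1-k)\alpha_n)d_{n-1}+2R(\alpha_{n-1}-\alpha_n).$$

Since $(1-k)\alpha_n\alpha_{n-1}=2(\alpha_{n-1}-\alpha_n)$, induction gives $d_n\le2R\alpha_n$. Therefore

$$(1-\mu)(\|x_n-u\|-\|Qx_n-u\|)\le\|x_n-u\|-\|Wx_n-u\|\le\|x_n-Wx_n\|\le4R\alpha_n,$$

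and Lemma 1 applies.

For (c), take $T=I$, $f=0$, $k=0$, $x_0=0$, $\mu=1/2$ and $R=1$. The bound in (b) becomes $16/((1-c^2t_2)(n+2))$. It is smaller than $\delta_X(\varepsilon)$ when

$$n+1=\big\lfloor16/((1-c^2t_2)\delta_X(\varepsilon))\big\rfloor.$$

Then $\|x_n-y_n-g\|<\varepsilon$, and computing $x_n-y_n$ takes at most $4(n+1)$ queries. □

We now show that the modulus of convexity in Theorem 1 cannot be avoided. Note that $\ell_2\oplus_2E$ is 2-uniformly smooth with the same constant as $E$.

**Theorem 2.** *Let $E$ be a 2-uniformly smooth Banach space and $X=\ell_2\oplus_2E$. If $0<\eta<1$ and $0<\varepsilon\le\eta^2t_1/64$, then*

$$N_X((1-\eta)\varepsilon)\ge\frac{\eta^2t_1}{512\,\delta_X(\varepsilon)},$$

*where the right-hand side is infinite if $\delta_X(\varepsilon)=0$.*

**Proof.** Since $X$ is isometric to $\ell_2\oplus_2X$, we may apply Lemma 3 with $X$ in the role of $E$. By Proposition 1 we can choose $d$ with $\delta_X(\varepsilon)<d<\varepsilon^2$. Put

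$$\nu=\frac\eta4,\qquad\kappa=\frac{4d}{\nu\theta_1}.$$

From $\varepsilon\le\nu^2t_1/4\le\nu^2/2$ we obtain

$$\frac{2d}\nu\le\nu\varepsilon<1,\qquad\kappa<\frac\nu4<\frac15.\tag{8}$$

*Choice of the lines.* Take $x,y$ in the unit ball with $\|x-y\|\ge\varepsilon$ and $\|x+y\|>2-2d$. A norming functional of $x+y$ exceeds $1-2d$ at both $x$ and $y$. So the points

$$x'=(1-\nu)x+\nu y,\qquad y'=\nu x+(1-\nu)y$$

have norms in $[1-2d,1]$. Put $e_1=x'/\|x'\|$ and $e_2=y'/\|y'\|$.

We have $y'=x'-\frac{1-2\nu}{\nu}(x-x')$ and $\langle x-x',j(e_1)\rangle\le1-\|x'\|\le2d$. This and the symmetric argument give

$$\langle y',j(e_1)\rangle\ge1-\frac{2d}\nu,\qquad\langle x',j(e_2)\rangle\ge1-\frac{2d}\nu.\tag{9}$$

In particular, $\rho_1=\langle e_2,j(e_1)\rangle$ and $\rho_2=\langle e_1,j(e_2)\rangle$ lie in $[1-2d/\nu,1]$. By (8) and (9),

$$\|P_2x'-y'\|=\big|\langle x',j(e_2)\rangle-\|y'\|\big|\le\nu\varepsilon.$$

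Since $\|x'-y'\|\ge(1-2\nu)\varepsilon$, it follows that

$$\|e_1-P_2e_1\|\ge\|x'-P_2x'\|\ge(1-3\nu)\varepsilon.\tag{10}$$

*Choice of the operators.* Put $L_1(s,z)=\kappa z-\sqrt\kappa\,s\,e_1$ and $L_2=0$. With $Z=\sqrt\kappa\|z\|$,

$$2\langle L_1(s,z),j(z)\rangle+s^2-\|L_1(s,z)\|^2\ge(2-\kappa)Z^2-2(1+\kappa)Z|s|+(1-\kappa)s^2.$$

This is nonnegative, because $(2-\kappa)(1-\kappa)-(1+\kappa)^2=1-5\kappa>0$. So (6) holds.

*Solution of (7).* Necessarily $u=\xi e_1$ and $v=P_2u$, and (7) reduces to

$$\big[1-(1-\theta_1\kappa)\rho_1\rho_2\big]\,\xi=\theta_1\sqrt\kappa\,a.$$

The bracket is positive and at most $\theta_1\kappa+4d/\nu=2\theta_1\kappa$. Hence the solution is unique, and we can choose $a\in(0,2\sqrt\kappa]$ so that $\xi=1-\nu$. By (10) and (8),

$$\|u-v\|\ge(1-\nu)(1-3\nu)\varepsilon>(1-\eta)\varepsilon,\qquad\frac{1-\|u\|^2}{a^2}\ge\frac\nu{4\kappa}=\frac{\eta^2t_1}{512\,d}>1.$$

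Apply Lemma 3 and let $d\downarrow\delta_X(\varepsilon)$. □

**Theorem 3.** *Let $H$ be an infinite-dimensional Hilbert space and let $t_1,t_2\in(0,2)$. Then*

$$\lim_{\varepsilon\to0}\varepsilon^2N_H(\varepsilon)=\chi:=\frac{t_1+t_2}{4-t_1-t_2}.$$

**Proof.** Put $\Theta=\theta_1+\theta_2$, so that $\chi=\Theta/(2-\Theta)$, and fix $\eta>0$.

*Lower bound.* Identify $H$ with $\ell_2\oplus_2H$ and put

$$\beta=\sqrt\varepsilon,\qquad\omega=\sqrt\chi\,\beta,\qquad a=(1+\eta)\varepsilon/\sqrt\chi.$$

For small $\varepsilon$, take unit vectors $e_1,e_2$ at angle $\omega$, and define

$$L_i(s,y)=y-\big(\langle y,e_{3-i}\rangle\cos\beta+s\sin\beta\big)e_i.$$

In a Hilbert space, (6) means $\|y-L_i(s,y)\|^2\le\|y\|^2+s^2$. This holds by the Cauchy–Schwarz inequality.

With $u=\xi_1e_1$, $v=\xi_2e_2$ and $k_i=(1-\theta_i)\cos\omega+\theta_i\cos\beta$, system (7) reads

$$\xi_1=k_1\xi_2+\theta_1a\sin\beta,\qquad\xi_2=k_2\xi_1+\theta_2a\sin\beta.$$

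As $\varepsilon\to0$,

$$1-k_1k_2\sim\tfrac12\big[(2-\Theta)\omega^2+\Theta\beta^2\big]=\Theta\beta^2.$$

So the solution is unique for small $\varepsilon$, and

$$\|u\|=\xi_1=\frac{(\theta_1+k_1\theta_2)a\sin\beta}{1-k_1k_2}\sim\frac a\beta\to0,\qquad\|u-v\|\ge\xi_1\sin\omega\sim(1+\eta)\varepsilon.$$

Lemma 3 gives $\liminf\varepsilon^2N_H(\varepsilon)\ge\chi/(1+\eta)^2$.

*Upper bound.* Fix a large integer $K$. Put $\theta_i'=\lceil K\theta_i\rceil/K$ and $\Theta'=\theta_1'+\theta_2'<2$. We apply Lemma 5 to the variables $u$ and $w=(g,b_1,b_2)$, whose true values are

$$u^*,\qquad w^*=(u^*-v^*,\ \varsigma_1A_1v^*,\ \varsigma_2A_2u^*).$$

Introduce the linear forms $v=u-g$, $r_1=-g-b_1$ and $r_2=g-b_2$. At the true values, (1) says that $r_1\in\varsigma_1M_1u$ and $r_2\in\varsigma_2M_2v$. Let $P_C$ be the metric projection onto the known set $C$, and use the following mappings.

| Mapping $G_l$ | $p_l$ | $q_l$ | Copies |
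|---|---|---|---|
| $(I-\varsigma_1A_1/\theta_1')P_C$ | $v$ | $v-b_1/\theta_1'$ | $K\theta_1'$ |
| $(I-\varsigma_2A_2/\theta_2')P_C$ | $u$ | $u-b_2/\theta_2'$ | $K\theta_2'$ |
| $2J^{M_1}_{K\varsigma_1/2}-I$ | $u+Kr_1/2$ | $u-Kr_1/2$ | 1 |
| $2J^{M_2}_{K\varsigma_2/2}-I$ | $v+Kr_2/2$ | $v-Kr_2/2$ | 1 |

Each costs one query and sends $p_l(z^*)$ to $q_l(z^*)$. The first two are nonexpansive because $\varsigma_i/\theta_i'\le2\zeta_i$, and the last two because they are reflected resolvents. Moreover,

$$\begin{aligned}\frac DK&=-2(vb_1+ub_2+ur_1+vr_2)+\frac{b_1^2}{\theta_1'}+\frac{b_2^2}{\theta_2'}\\&=2g^2+2gb_1-2gb_2+\frac{b_1^2}{\theta_1'}+\frac{b_2^2}{\theta_2'}\\&=(2-\Theta')g^2+\frac{(b_1+\theta_1'g)^2}{\theta_1'}+\frac{(b_2-\theta_2'g)^2}{\theta_2'}.\end{aligned}$$

This form is independent of $u$ and positive definite in $w$.

Three queries give $y=Q_20$ and $w^0=(-y,\varsigma_1A_1y,\varsigma_2A_20)$. Since $\|y-v^*\|\le\|u^*\|\le1$ and $\varsigma_iA_i$ is $t_i$-Lipschitz, each component of $w^*-w^0$ has norm at most 2.

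By Lemma 5, $(m+m_1)(K\Theta'+2)+3$ queries produce $\hat g$ with

$$mK(2-\Theta')\|\hat g-(u^*-v^*)\|^2\le1+2\eta,$$

where $m_1$ is independent of $m$ and of the instance. Hence

$$\limsup_{\varepsilon\to0}\varepsilon^2N_H(\varepsilon)\le(1+2\eta)\frac{\Theta'+2/K}{2-\Theta'}.$$

Letting $K\to\infty$ and $\eta\to0$ completes both bounds. □

**Theorem 4.** *Let $X$ be an infinite-dimensional $L_p$ space, where $2\le p<\infty$. For all sufficiently small $\varepsilon$,*

$$\Big(\frac{\vartheta_p}\varepsilon\Big)^p-1\le N_X^0(\varepsilon)\le\frac{64p}{1-c^2t_2}\Big(\frac2\varepsilon\Big)^p.$$

**Proof.** Clarkson's inequality gives $\delta_X(\varepsilon)\ge(\varepsilon/2)^p/p$, so the upper bound follows from Theorem 1(c).

For the lower bound, first let $X=\ell_p\oplus_p\mathbb R$, which is isometric to $\ell_p$. Let $n\ge1$ be the largest integer with $n+1<(\vartheta_p/\varepsilon)^p$. Choose $a>\varepsilon/\vartheta_p$ and $\tau>0$ such that $n(a+n\tau)^p+a^p\le1$. Put $C=X$, $A_1=A_2=0$ and

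$$J_1(h,y)=(1-\vartheta_p)(h,y)+\vartheta_p\big(Uh,\sigma\phi(h)\big),\qquad J_2(h,y)=(h,0).$$

The mapping $J_1$ is firmly nonexpansive by (4) and Lemma 4, and the same property of $J_2$ is immediate. By Proposition 2(i), $J_i=J^{M_i}_{\varsigma_i}$ for $m$-accretive operators $M_i$.

The equations $u^*=J_1v^*$, $v^*=J_2u^*$ have the unique solution

$$u^*=(h^*,\sigma\vartheta_pa),\qquad v^*=(h^*,0),$$

and $\|u^*\|\le1$ by (5). Lemma 2 gives $N_X^0(\varepsilon)\ge n+1\ge(\vartheta_p/\varepsilon)^p-1$.

In general, a sequence of disjointly supported unit vectors spans a subspace $Y\subset X$ that is isometric to $\ell_p$ and is the range of a norm-one projection $\Pi$. Smoothness gives $j(y)\circ\Pi=j(y)$ for $y\in Y$. So the mappings $J_i\Pi$ are firmly nonexpansive on $X$, and they define an instance with the same solution. Projecting the queries and the output turns an algorithm for these instances into one for the instances in $Y$. The lower bound follows. □

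**Corollary 1.**

(a) *Let $X=\ell_2\oplus_2E$ with $E$ 2-uniformly smooth. Then $N_X(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $E$ is uniformly convex.*

(b) *Let $\psi:\mathbb R\to\mathbb R$ be even, strictly convex and of class $C^2$, with $\psi(0)=0$ and $\psi(1)=1$. There is a uniformly convex and 2-uniformly smooth space $X$, isomorphic to $\ell_2$, such that, for all admissible $t_1,t_2$,*

$$N_X(\varepsilon)\ge\frac{t_1}{2048\,\psi(\varepsilon)},\qquad0<\varepsilon\le t_1/512.$$

**Proof.** Part (a) follows from Theorems 1 and 2 and Proposition 1.

For (b), let $E$ be $\mathbb R^2$ with unit ball $\{\psi(\xi_1)+\xi_2^2\le1\}$, and put $X=\ell_2\oplus_2E$. The ball is strictly convex, so $E$ is uniformly convex. By the implicit function theorem, the norm of $E$ is $C^2$ away from zero. The Hessian of its square is homogeneous of degree zero and hence bounded, so $E$ is 2-uniformly smooth.

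The unit vectors $(\pm\varepsilon,\sqrt{1-\psi(\varepsilon)})$ show that $\delta_X(2\varepsilon)\le\psi(\varepsilon)$. Apply Theorem 2 with $\eta=1/2$ and with $2\varepsilon$ in place of $\varepsilon$. □

Since $\psi$ may vanish arbitrarily fast at zero, no single rate holds in all the spaces admitted in [5].

The same lemmas apply to the inclusion (2). There $Au^*$ does not depend on the solution $u^*$, by inverse strong monotonicity.

**Corollary 2.** *Let $H$ be an infinite-dimensional Hilbert space. Consider (2) with $M$ maximal monotone, $A:H\to H$ $\zeta$-inverse-strongly monotone, and a solution of norm at most 1. The least number of queries to $A$ and the resolvents of $M$ needed to find $Au^*$ within $\varepsilon$, with probability at least $2/3$, is $(1+o(1))/(4\zeta^2\varepsilon^2)$ as $\varepsilon\to0$.*

**Proof.** Identify $H$ with $\ell_2\oplus_2H$ and fix a unit vector $e\in H$. Let $M$ be the normal cone of $\ell_2\times\{0\}$, and put

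$$A(h,y)=\frac1{2\zeta}\big(h-Uh,\ y-\sigma\phi(h)e\big).$$

By (4), $I-2\zeta A$ is nonexpansive, so $A$ is $\zeta$-inverse-strongly monotone. The solution is $u^*=(h^*,0)$, and $Au^*=(0,-\sigma ae/(2\zeta))$. Whenever $1\le n<1/(4\zeta^2\varepsilon^2)$, we can choose $a>2\zeta\varepsilon$ and $\tau>0$ with $\|h^*\|\le1$. By Lemma 2, $n$ queries do not suffice.

For the upper bound, apply Lemma 5 with $w^*=Au^*$, $w^0=A0$ and $\rho=1/\zeta$. Use $K$ copies of $I-2\zeta A$, with forms $(p,q)=(u,u-2\zeta w)$. Add one copy of $2J^M_{K\zeta}-I$, with forms $(u-K\zeta w,u+K\zeta w)$. Then $L=K+1$ and $D=4K\zeta^2w^2$, so

$$\frac{(1+2\eta)(K+1)}{4K\zeta^2\varepsilon^2}+O(1)$$

queries suffice. Here $K$ may be arbitrarily large and $\eta$ arbitrarily small. □

## 4. Conclusions

We have studied the cost of computing the gap vector of the GSVI (1). On spaces $\ell_2\oplus_2E$ it is the reciprocal of the modulus of convexity, up to constant factors and an arbitrarily small dilation of the argument. In infinite-dimensional Hilbert spaces the optimal error after $N$ queries is asymptotic to $\sqrt{\chi/N}$, although the residual can be reduced at the rate $1/N$.

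When $X$ is uniformly convex, our hard instances satisfy the hypotheses of [5] with a trivial fixed point constraint. The lower bounds therefore apply to every implementation of the implicit scheme of [5] by finitely many evaluations, however its inner equations are solved.

Theorem 4 does not cover algorithms that vary the resolvent parameters. This leaves a question: for $p>2$, can such algorithms find the gap vector in $L_p$ with $o(\varepsilon^{-p})$ queries?
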